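# Model-based Multi-agent Policy Optimization with Optimal Dynamics and Opponent Sample Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based agent in a stochastic game spends two resources: episodes in the real environment, and calls asking an opponent for its action at a simulated state. We determine how much of each is needed when the opponents keep changing their policies. Consider $S$ states, $A$ ego actions, $n$ opponents with $B$ joint actions, $K$ episodes and $Q$ calls. Under mild size conditions, the minimax regret against oblivious opponents is
$$\tilde\Theta\Big(\min\big\{K,\ S\sqrt{AK}+SK\sqrt{n/Q}+SAB\big\}\Big).$$
The two sample complexities can therefore be minimized together. Fewer than one call per opponent per episode gives the best possible regret, and the joint action space contributes only an additive term. The calls must come in rare bursts that cover much of the state space, since any algorithm without such bursts has linear regret. Against adaptive opponents we obtain the same two leading terms with a larger additive term.

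## 1 Introduction

An agent in multi-agent reinforcement learning (MARL) has to find out both how the environment moves and what the other agents do. Zhang et al. (2021) proposed to count these costs separately. *Dynamics sample complexity* counts real interactions. *Opponent sample complexity* counts calls in which the ego agent sends a state to an opponent and receives a sampled action. Their method, AORPO, is designed to lower both, but their analysis does not bound either one.

If the opponents never change, the ego agent faces an MDP and needs no calls. If they change between episodes, as learning agents do, the natural goal is to compete with the best fixed policy in hindsight. Two extremes of this problem are understood (Liu et al., 2022). Without calls, exponentially many episodes can be necessary. If the opponents disclose their entire policies after every episode, regret $\tilde O(S\sqrt{ABK})$ is achievable in our notation, where $B$ is exponential in the number of opponents.

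In this paper, we settle the range between these extremes.

- We propose Burst Rollout Policy Optimization (BRPO), with regret $\tilde O(S\sqrt{AK}+SK\sqrt{n/Q}+SAB)$ against oblivious opponents. It uses sampled actions only, and its leading terms are free of $B$.
- A variant keeps both leading terms against adaptive opponents.
- Each of the three terms is necessary, and so are bursts of calls.

The main idea is to run a heavy-tailed number of rollouts inside one shared sample of the game. A policy is evaluated once the rollouts jointly cover its path. Its importance weight is then a maximum of waiting times along the path, where ordinary importance sampling would give a product. Stored transitions are consumed more slowly than real play supplies them. Each is therefore used only once, and no model error compounds.

## 2 Related Work

Exponential lower bounds for competing with the best policy in hindsight were proved by Tian et al. (2021) and Liu et al. (2022), the latter using the latent MDPs of Kwon et al. (2021). One response is to compete only with the value of the game (Tian et al., 2021; Liu et al., 2026). Another is to limit the number of adversarial steps (Schlisselberg et al., 2026). The closest result is the revealed-policy bound of Liu et al. (2022), which uses exponential weights over policies with an optimistic model. It allows history-dependent opponents. Our opponents are Markov within each episode, as in Zhang et al. (2021).

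BRPO combines several known devices. It uses exponential weights with importance sampling (Auer et al., 2002) and occasional queries (Cesa-Bianchi et al., 2005). Evaluating many policies on shared randomness goes back to Kearns et al. (1999) and Ng and Jordan (2000). Building rollouts from transitions that are used once appears in Fonteneau et al. (2010) and Mandel et al. (2016). Our weights draw on geometric resampling (Neu and Bartók, 2016) and randomized truncation (Rhee and Glynn, 2015). Missing data are treated optimistically, as in R-max (Brafman and Tennenholtz, 2002).

For MDPs with adversarial losses and fixed transitions, Li and Tsuchiya (2026) and Zhang (2026) recently moved transition estimation error into lower-order terms. Our adaptive variant shares gradual loss updates with the former and lower-confidence transition estimates with the latter. It also uses implicit exploration (Neu, 2015). In our problem the opponents change the transitions that the ego agent faces, so a policy has no fixed occupancy measure.

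The lower bounds use hidden parities, as in Abbasi-Yadkori et al. (2013), and independent bandit subproblems, as in Seldin and Lugosi (2016).

## 3 Problem Definition and Sample Complexity

### 3.1 Problem Definition

The states form layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_{H+1}$, and $S$ is their **total** number. The ego agent has $A\ge2$ actions. There are $n\ge1$ opponents, each with at least two actions, and $B$ is the number of their joint actions.

A *cell* $c=(s,a,b)$ consists of a state, an ego action and a joint opponent action. The unknown dynamics $\mathcal T(\cdot|c)$ is a distribution on the next layer. The return $R(\tau)\in[0,1]$ is a known function of the trajectory $\tau$. This includes normalized sums of rewards, as well as random payoffs recorded in the terminal state.

In episode $k$, the ego agent chooses a Markov policy $\pi_k$, and each opponent $j$ simultaneously chooses a Markov policy $\pi_k^j$. The ego agent observes the trajectory, including all actions. Let $V_k(\pi)$ be the expected return of $\pi$ against the opponents of episode $k$. Let $\Pi$ be the set of deterministic Markov policies, so $\ln|\Pi|\le S\ln A$. The regret is
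$$\mathrm{Reg}=\mathbb E\Big[\max_{\pi\in\Pi}\sum_{k=1}^K\big(V_k(\pi)-V_k(\pi_k)\big)\Big].$$
The opponents are *oblivious* if their policy sequence is fixed in advance. They are *adaptive* if their policies may depend on everything that happened in earlier episodes.

### 3.2 Two Parts of Sample Complexity

After episode $k$, the ego agent may call $\mathrm{Comm}(s,j)$ for adaptively chosen states $s$ and opponents $j$. Each call returns an independent sample from $\pi_k^j(\cdot|s)$. This is the communication protocol of AORPO. At most $Q\ge1$ calls may be made in total, and there is no simulator of the dynamics.

We measure dynamics sample complexity by $K$ and opponent sample complexity by $Q$. Actions seen during real episodes are not charged to $Q$. Throughout,
$$\Gamma=nSK/Q,\qquad \iota=\lceil\log_2(SAK)\rceil,$$
and $C,c_0>0$ denote absolute constants.

## 4 Regret Bounds

We begin with the two upper bounds.

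**Theorem 1.** Against oblivious opponents, Algorithm 1 makes at most $Q$ calls and satisfies
$$\mathrm{Reg}\le C\sqrt{K(SA+\Gamma)\ln|\Pi|\,\ln(eK)}+C\,SAB\ln(SABK).$$

*Proof.* See Appendix A. ∎

**Theorem 2.** Let $W=3HS^3AB\ln^2(SABK)$. Against adaptive opponents, Algorithm 2 makes at most $Q$ calls and satisfies
$$\mathrm{Reg}\le C\sqrt{K(SA+\Gamma)\ln|\Pi|}+C\,W^6\ln|\Pi|.$$

*Proof.* See Appendix B. ∎

In both theorems the first term is $\tilde O(S\sqrt{AK}+SK\sqrt{n/Q})$, and the second is polylogarithmic in $K$. We next show that Theorem 1 cannot be improved.

**Theorem 3.** Assume $H\ge3\iota^2$ and $S\ge\max\{4(H+1),100\iota^3\}$. For every algorithm, the following hold in the worst case over games and oblivious opponents.

- **(a)** If $B\ge S$, then even with unlimited calls, $\mathrm{Reg}\ge c_0\iota^{-4}\min\{K,\ S\sqrt{AK}+SAB\}$.
- **(b)** If on every run some opponent receives at most $Q_0$ calls, then $\mathrm{Reg}\ge c_0\iota^{-3}\min\{K,\ SK/\sqrt{Q_0}\}$.
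- **(c)** If at most $nS/(96\iota)$ calls are made in each episode, then $\mathrm{Reg}\ge c_0K$.

Parts (b) and (c) hold even when the dynamics is known.

*Proof.* See Appendix C. ∎

**Corollary 4.** Under the size assumptions of Theorem 3 and $B\ge S$, the minimax regret against oblivious opponents lies between $c_0\iota^{-4}\varphi$ and $C\iota\varphi$, where
$$\varphi=\min\Big\{K,\ \underbrace{S\sqrt{AK}+SAB}_{\text{dynamics samples}}+\underbrace{SK\sqrt{n/Q}}_{\text{opponent samples}}\Big\}.$$

*Proof.* For the lower bound, combine (a) with (b) for $Q_0=Q/n$. The upper bound is trivial if $B>K$, and follows from Theorem 1 otherwise. ∎

**Remark.** In this regime, up to logarithmic factors, a small average regret $\epsilon$ requires and is achieved by
$$K\approx \frac{S^2A}{\epsilon^2}+\frac{SAB}{\epsilon}\ \text{ episodes},\qquad Q\approx\frac{nS^2}{\epsilon^2}\ \text{ calls}.$$
Neither resource can replace the other. By (b), the least-called opponent determines the worst case, whatever opponent models the algorithm learns.

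By (c), a successful schedule with the same number of calls in every episode uses $\tilde\Omega(nSK)$ calls. BRPO reaches the optimal regret with $nK/A$ calls.

Some lower bound on $H$ is needed in Theorem 3, because regret $\mathrm{poly}(S,A,H)\sqrt{A^HK}$ is possible without calls (Schlisselberg et al., 2026).

## 5 The BRPO Method

### 5.1 Algorithm Details of BRPO

The dynamics model of BRPO is a queue of observed next states for each cell. Queue lengths could reveal the contents of queues in earlier layers. We therefore use some episodes to store transitions, and the others to earn the credit needed to consume them.

**Algorithm 1 (BRPO).** Set
$$\kappa=12(1+\ln K),\quad w_i=\frac1{\kappa(i+\Gamma)},\quad J=\lceil\log_2(SABK)\rceil,\quad \eta=\sqrt{\frac{\ln|\Pi|}{K\kappa(SA+\Gamma)}}.$$
Every cell starts with an empty queue and credit $y_c=-2J$. In episode $k$:

1. Declare $c$ *open* for this episode if $y_c\ge2$, and *closed* otherwise. Play $\pi_k\sim p_k$, where $p_k(\pi)\propto\exp(-\eta\sum_{k'<k}\hat\ell_{k'}(\pi))$.
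2. Toss a fair coin to make the episode *storing* or *counting*. If storing, append each observed next state to the queue of its cell. If counting, add $1$ to $y_c$ for each visited cell.
3. Draw $N\in\{0,\dots,K\}$ with $\Pr(N\ge i)=w_i$ for $1\le i\le K$. Roll out independent policies $\pi^{(1)},\dots,\pi^{(N)}\sim p_k$ from $s_1$, using one cache that starts empty.
   - When a state $s$ is first met, call every opponent there and cache the joint action $b(s)$.
   - When a pair $(s,a)$ is first met, let $c=(s,a,b(s))$. If $c$ is open, pop the oldest next state from its queue, cache it, and subtract $2$ from $y_c$. If $c$ is closed, every rollout reaching this pair stops.
4. Follow each $\pi\in\Pi$ through the cache. If this gives a complete trajectory $\tau$, let $i(\pi)$ be the least $i$ such that the first $i$ rollouts together contain all its pairs, and set $\hat\ell_k(\pi)=(1-R(\tau))/w_{i(\pi)}$. Otherwise set $\hat\ell_k(\pi)=0$.

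The expected number of rollouts per episode is $\sum_{i\le K}w_i\le1/12$.

### 5.2 Adaptive Opponents

Adaptive opponents see the stored transitions and may choose policies correlated with them. The second algorithm therefore uses *future* transitions. It starts each estimate from a learned model and corrects it as real samples arrive.

Let $\beta^2=\ln(SABK)$, and let $N_k(c)$ count the visits to $c$ before episode $k$. Define $\hat{\mathcal T}_k(s'|c)$ as the positive part of the empirical frequency minus $\beta/\sqrt{N_k(c)}$, or as $0$ if $N_k(c)=0$. This is a sub-probability kernel, and a run under it ends early with the missing probability.

**Algorithm 2.** Set
$$\rho=\frac1{1+2\Gamma},\quad G=\frac1\rho+4SA,\quad D=\lceil W^4\rceil,\quad \eta=\min\Big\{\sqrt{\frac{\ln|\Pi|}{KG}},\ \frac1{4DW}\Big\}.$$
Every cell has an initially empty queue of requests. In episode $k$:

1. Play $\pi_k\sim p_k$, where $p_k(\pi)\propto\exp(-\eta\sum_{k'<k}X_{k'}(\pi))$ uses the current values of the estimates $X_{k'}$.
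2. *Create.* Draw $U_k$ uniformly from $[0,1]$. If $U_k>\rho$, set $X_k=0$. Otherwise:
   - Call every opponent at every nonterminal state, obtaining a table $b_k$ of joint actions.
   - Let $\hat q_k(c)$ be the probability of reaching $c$ under $p_k$, $b_k$ and $\hat{\mathcal T}_k$. Put $\theta_k(c)=\min\{\rho,\hat q_k(c)/4\}$. Call $c$ *major* if $\theta_k(c)\ge1/W$, and *minor* otherwise.
   - Add a request labelled $k$ to the queue of each major cell with $\theta_k(c)\ge U_k$.
   - Let $\theta_k(\tau)$ be the minimum of $\rho$ and the values $\theta_k(c)$ at major cells of $\tau$. Initialize $F_k=\hat{\mathcal T}_k$ and define
$$X_k(\pi)=\sum_{\tau}\frac{(1-R(\tau))\,\mathbf 1\{U_k\le\theta_k(\tau)\}}{\theta_k(\tau)+\eta}\prod_{h=1}^HF_k(s_{h+1}|c_h),\tag{1}$$
   where $\tau$ ranges over trajectories consistent with $\pi$ and $b_k$.
3. *Serve.* Process the real transitions $(c,s')$ of episode $k$ in order. If $c$ has a pending request, remove the oldest one, labelled $k'$, and replace $F_{k'}(\cdot|c)$ by the point mass at $s'$. This updates $X_{k'}$.
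4. *Clear.* If $D$ divides $k$ or $k=K$, discard all pending requests.

If a call would exceed the budget, or a pop in Algorithm 1 finds an empty queue, the algorithm stops calling and plays arbitrarily.

Both algorithms enumerate $\Pi$, so our results are statistical. No-regret learning here is computationally hard even with known dynamics and revealed policies (Liu et al., 2022).

### 5.3 Convergence Guarantee

Suppose every agent runs Algorithm 2 with its own return. Each then faces adaptive Markov opponents. Under the uniform distribution on the $K$ joint policies played, an agent's expected gain from its best Markov deviation equals its regret divided by $K$. By Theorem 2, play approaches a coarse correlated equilibrium with respect to Markov deviations. The leading terms for each agent involve only its own number of actions.

## 6 Conclusion

We determined the minimax regret of model-based MARL as a joint function of its two sample complexities, up to logarithmic factors, for oblivious opponents. For adaptive opponents the same two leading terms are optimal.

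Two questions about the additive term remain open. We have not determined it for adaptive opponents, where our bound is a large polynomial. Also, the $SAB$ lower bound uses the rule that the ego agent plays a Markov policy within each episode. The other lower bounds do not use this rule.

# Appendix

Write $\ell_k=1-V_k$. Let $q_k(c)$ be the probability that a policy drawn from $p_k$ visits $c$ against the opponents of episode $k$. A trajectory visits each state at most once, and $\sum_cq_k(c)=H$.

In Appendices A and B we ignore the call budget. By Lemma D.2, this changes the regret by at most $\sqrt{2K\Gamma}$, which both theorems absorb.

## A Upper Bound for Oblivious Opponents

### A.1 An Idealized Run

For each cell draw an independent i.i.d. sequence $Z_{c,1},Z_{c,2},\dots$ from $\mathcal T(\cdot|c)$, and toss each coin before its episode. Realize the environment by giving the $i$-th storing visit to $c$ the next state $Z_{c,i}$. Counting episodes use separate randomness. The *idealized* algorithm receives $Z_{c,i}$ at its $i$-th pop of $c$, whether or not that entry has been stored.

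The real and idealized runs agree until a pop fails. Let $\alpha_c$ and $\gamma_c$ be the current numbers of counting and storing visits to $c$. The $i$-th pop requires $\alpha_c-2J-2(i-1)\ge2$, so it can fail only if $\alpha_c/2-\gamma_c>J$.

At each visit, $2^{\alpha_c/2-\gamma_c}$ is multiplied by a factor of mean $(\sqrt2+1/2)/2<1$. By Ville's maximal inequality, some pop fails with probability at most $SAB\,2^{-J}\le1/K$. We may therefore analyze the idealized run at a cost of $1$ in regret.

The idealized algorithm never looks at a storing trajectory. Let $\mathbb E_k$ denote expectation given the coins, counting trajectories and rollouts before episode $k$. Since the opponents are oblivious, the decision to read an entry $Z_{c,i}$ depends only on entries already read and on independent randomness. Under this conditioning, the unread entries remain independent with their original laws.

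### A.2 The Estimator and the Credits

**Lemma A.1.** Let $\delta_k=\sum_{c\text{ closed}}q_k(c)$. Then:

1. $\mathbb E_k\hat\ell_k(\pi)\le\ell_k(\pi)$ for every $\pi$.
2. $\mathbb E_k\langle p_k,\hat\ell_k\rangle\ge\langle p_k,\ell_k\rangle-\delta_k-SA/K$.
3. $\mathbb E_k\langle p_k,\hat\ell_k^2\rangle\le\kappa(SA+\Gamma)$.
4. Cell $c$ is popped in episode $k$ with conditional probability at most $q_k(c)/12$.

*Proof.* Complete the cache to a *sampled game*: draw $b(s)$ at every state, and give each pair $(s,a)$ the first unread entry of $(s,a,b(s))$. The path of any policy through the sampled game has the law of its real trajectory.

Let $\mathcal P(\pi)$ be the set of pairs on this path up to and including the first closed cell. Let $\tilde\ell(\pi)$ be $1-R$ if the path has no closed cell, and $0$ otherwise. Then
$$\mathbb E_k\tilde\ell(\pi)\le\ell_k(\pi),\qquad \mathbb E_k\langle p_k,\tilde\ell\rangle\ge\langle p_k,\ell_k\rangle-\delta_k.$$

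Extend the rollout policies to an infinite i.i.d. sequence. Let $i(\pi)$ be the least $i$ with $\mathcal P(\pi)\subseteq\bigcup_{i'\le i}\mathcal P(\pi^{(i')})$. The estimator is
$$\hat\ell_k(\pi)=\tilde\ell(\pi)\,\mathbf 1\{i(\pi)\le N\}/w_{i(\pi)}.$$
Averaging over $N$ alone gives mean $\tilde\ell(\pi)\mathbf 1\{i(\pi)\le K\}$ and second moment at most $\kappa(i(\pi)+\Gamma)$. This proves claim 1.

Fix the sampled game, and let $\nu(s,a)=\Pr_{\pi\sim p_k}[(s,a)\in\mathcal P(\pi)]$. The index of the first rollout containing $(s,a)$ has mean $1/\nu(s,a)$. Since $i(\pi)$ is the maximum of these indices over $\mathcal P(\pi)$, an independent $\pi\sim p_k$ satisfies
$$\mathbb E\,i(\pi)\le\sum_{(s,a):\,\nu(s,a)>0}\nu(s,a)\cdot\frac1{\nu(s,a)}\le SA.$$
This gives claim 3, and Markov's inequality gives claim 2.

Finally, rollout $i$ is run with probability $w_i$, and independently its full path contains $c$ with probability $q_k(c)$. Summing over $i$ gives claim 4. ∎

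**Lemma A.2.** $\mathbb E\sum_k\delta_k\le8(1+J)SAB$.

*Proof.* Let $\phi(y)=2^{-y}$ for $y\ge0$ and $\phi(y)=1-y/2$ for $y<0$. Fix a cell and write $q=q_k(c)$. Its credit gains $1$ with probability $q/2$, independently of the rollouts.

If the cell is closed, then $y_c\le1$ and there is no pop. Since $\phi(y_c)-\phi(y_c+1)\ge1/4$, the value $\phi(y_c)$ decreases by at least $q/8$ in expectation.

If the cell is open, it is popped at most once, so its credit stays nonnegative. By Lemma A.1(4), $\phi(y_c)$ is multiplied in expectation by at most $(1-q/4)(1+3q/12)\le1$.

As $\phi\ge0$ starts at $1+J$, we get $\mathbb E\sum_kq_k(c)\mathbf 1\{c\text{ closed}\}\le8(1+J)$. Now sum over cells. ∎

**Proof of Theorem 1.** The best policy in hindsight is deterministic because the opponents are oblivious. Apply Lemma D.1 with increments $\hat\ell_k$, take expectations, and use Lemmas A.1 and A.2. This gives
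$$\mathrm{Reg}\le\frac{\ln|\Pi|}\eta+\eta K\kappa(SA+\Gamma)+8(1+J)SAB+SA+1.$$
Substituting $\eta$ proves the theorem. ∎

## B Upper Bound for Adaptive Opponents

### B.1 Model Errors and Queues

By Hoeffding's inequality and a union bound over cells, next states and visit counts, $\hat{\mathcal T}_k\le\mathcal T$ entrywise for all $k$ with probability at least $1-1/K$. In the analysis, replace any row violating this inequality by the true row. This changes the regret by at most $1$.

The missing mass $e_k(c)=1-\sum_{s'}\hat{\mathcal T}_k(s'|c)$ is at most $\min\{1,S\beta/\sqrt{N_k(c)}\}$. Summing over the successive visits to each cell, and then using Cauchy–Schwarz, gives
$$\mathbb E\sum_{k,c}q_k(c)e_k(c)^2\le SAB\big(1+S^2\beta^2(1+\ln K)\big)\le\frac WH,\qquad \mathbb E\sum_{k,c}q_k(c)e_k(c)\le\sqrt{KW}.\tag{2}$$

Imagine that $b_k$ is drawn in every episode. Given the past and the opponents' current policies, $(U_k,b_k)$ is independent of $\pi_k$ and the real trajectory. We may therefore reveal randomness in this order: the opponents' policies, then $(U_k,b_k)$, then $\pi_k$ and the trajectory one transition at a time.

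Let $q_k^b(c)$ be the probability of visiting $c$ under $p_k$, $b_k$ and the true dynamics. Its mean over $b_k$ is $q_k(c)$. A run under $\hat{\mathcal T}_k$ ends early with probability at most $\sum_cq_k^b(c)e_k(c)$. Hence
$$\hat q_k\le q_k^b,\qquad\mathbb E\sum_{k,c}\big(q_k^b(c)-\hat q_k(c)\big)\le H\sqrt{KW}.\tag{3}$$

Let $v_k$ be the mean of $1/\theta_k(\tau)$ under $p_k$, $b_k$ and the true dynamics. Put $\mu_k=\sum_{c\text{ minor}}q_k^b(c)e_k(c)$.

**Lemma B.1.** $\mathbb E\sum_kv_k\le KG+W^{5/2}\sqrt K$ and $\mathbb E\sum_k\mu_k\le\sqrt{KG}+W^{3/2}$.

*Proof.* At most $SA$ cells agree with $b_k$, and major cells have $4/\hat q_k(c)\le W$. Thus
$$v_k\le\frac1\rho+\sum_{c\text{ major}}\frac{4q_k^b(c)}{\hat q_k(c)}\le G+W\sum_c\big(q_k^b(c)-\hat q_k(c)\big).$$
The first claim follows from (3) and $H\le W$.

If $\rho<1/W$, then $W\le G$ and the second claim follows from (2). Otherwise minor cells have $\hat q_k(c)<4/W$, so (3) gives
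$$\mathbb E\sum_k\sum_{c\text{ minor}}q_k^b(c)\le4SAK/W+H\sqrt{KW}.$$
By Cauchy–Schwarz and (2),
$$\Big(\mathbb E\sum_k\mu_k\Big)^2\le4SAK+W^{3/2}\sqrt K\le(4SA+1)K+W^3\le KG+W^3.\qquad∎$$

Call $e_k(c)$ the *error* of a request labelled $k$ at cell $c$.

**Lemma B.2.** The expected total error of all requests is at most $\sqrt{KW}$. The expected total error of discarded requests is at most $W\sqrt{\lceil K/D\rceil}$.

*Proof.* In episode $k$, cell $c$ receives a request with conditional probability at most $q_k(c)/4$. By (2), the errors have expected sum at most $\sqrt{KW}$, and their squares have expected sum at most $W$.

Independently of the request, $c$ is visited with probability $q=q_k(c)$. Since $(1+q/4)(1-q/2)\le1$, the quantity $2^{\#\text{requests}-\#\text{visits}}$, counted from any fixed episode, is a supermartingale.

A queue length of at least $j$ after serving requires an excess of $j$ requests over visits in some interval of episodes. By Ville's inequality and a union bound over starting points, this has probability at most $K2^{-j}$. The expected maximum of this length is therefore at most $\log_2K+2$.

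So the expected number of discarded requests is at most $\lceil K/D\rceil SAB(\log_2K+2)\le W\lceil K/D\rceil$. Cauchy–Schwarz gives the second claim. ∎

### B.2 Proof of Theorem 2

Let $\bar X_k$ be the expression (1) with $F_k(\cdot|c)$ replaced by $\mathcal T(\cdot|c)$ wherever request $k$ is still pending. Let $\Lambda$ and $\bar\Lambda$ be the current sums of the $X_k$ and of the $\bar X_k$, and let $\bar p\propto e^{-\eta\bar\Lambda}$. We use two facts.

- **(i)** Expression (1) is affine in each row. Serving a request replaces the row $\mathcal T(\cdot|c)$ of $\bar X_k$ by a point mass at a fresh sample from it. So $\bar X_k$ is a martingale under services. The same holds with any other path weights fixed at creation.
- **(ii)** Requests exist only if $\rho\ge1/W$, and then all path weights are at most $W$. Replacing the row $\mathcal T(\cdot|c)$ by $\hat{\mathcal T}_k(\cdot|c)$ then lowers (1) by an amount in $[0,We_k(c)]$.

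We track the potential $\Phi(\bar\Lambda)$ of Lemma D.1 through creations, services and clearings. The condition $\eta\Delta\ge-1$ of that lemma holds for creations, which are nonnegative, and for services, since $\eta W\le1$.

**First-order terms.** Services have conditional mean zero by (i).

At creation, on the event $U_k\le\theta_k(\tau)$, every major cell of $\tau$ is pending. So $\tau$ is weighted by $\mathcal T$ at major cells and by $\hat{\mathcal T}_k$ at minor cells. These path probabilities are at most the true ones. Averaged over $p_k$, their total deficit is at most $\mu_k$. Since $\theta/(\theta+\eta)\ge1-\eta/\theta$, at creation
$$\mathbb E\langle p_k,\bar X_k\rangle\ge\mathbb E\big[\langle p_k,\ell_k\rangle-\mu_k-\eta v_k\big].$$

The potential uses $\bar p$ in place of $p_k$. By (ii), just before creation $0\le\bar\Lambda-\Lambda\le Wz_k$, where $z_k$ is the total error of pending requests. Hence $\bar p\ge e^{-\eta Wz_k}p_k$, and the total variation distance between them is at most $\eta Wz_k$.

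The conditional mean of $\bar X_k(\pi)$ lies in $[0,1]$, and a request is pending for at most $D$ episodes. By Lemma B.2, replacing $p_k$ by $\bar p$ costs at most $\eta DW\sqrt{KW}$ in total.

**Second-order terms.** We claim that $\bar p\le2p_k$ whenever $\bar X_k$ is created or served. If $\rho<1/W$, there are no requests and $\bar p=p_k$ at creation. Otherwise, $\Lambda=\bar\Lambda$ after each clearing, and until the next clearing both exceed that value by amounts in $[0,DW]$. Thus $\bar p/p_k\le e^{2\eta DW}\le2$.

By (i), the expected sum of the squared increments of $\bar X_k(\pi)$, from creation and services, equals its second moment just before clearing. By Jensen's inequality, $\bar X_k(\pi)^2\le Y_k(\pi)$, where $Y_k$ is the same expression with path weights $\mathbf 1\{U_k\le\theta_k(\tau)\}/\theta_k(\tau)^2$.

By (i) again, $\mathbb E\langle p_k,Y_k\rangle$ keeps its value from creation, which is at most $\mathbb Ev_k$. The second-order terms therefore total at most $2\eta\,\mathbb E\sum_kv_k$.

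**Clearings.** The potential is $1$-Lipschitz in the sup norm. By (ii) and Lemma B.2, clearings lower it by at most $W^2\sqrt{\lceil K/D\rceil}\le\sqrt K+W^2$ in expectation.

**The comparator.** Fix $\pi$. Let $X_k^0$ be $\bar X_k$ with denominator $\theta_k(\tau)$ in place of $\theta_k(\tau)+\eta$. For $l\in[0,1]$ we have $e^{\eta l/(\theta+\eta)}\le1+\eta l/\theta$. Jensen's inequality, with value $0$ on the missing mass, gives $e^{\eta\bar X_k(\pi)}\le1+\eta X_k^0(\pi)$.

Consider the product, over estimates created so far, of
$$\big(1+\eta X_k^0(\pi)\big)e^{-\eta\ell_k(\pi)}.$$
A creation multiplies it by a factor of mean at most $1$. A service changes one factor with mean zero. A clearing only lowers it. So it is a supermartingale. Summing over $\pi$ and applying Jensen's inequality, at the end of the run
$$\mathbb E\max_\pi\Big(\bar\Lambda(\pi)-\sum_k\ell_k(\pi)\Big)\le\frac{\ln|\Pi|}\eta.$$

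**Combining the bounds.** Given the past, $\pi_k\sim p_k$ is independent of the opponents' choice, so $\mathbb E\ell_k(\pi_k)=\mathbb E\langle p_k,\ell_k\rangle$. Lemmas D.1 and B.1 now give
$$\mathrm{Reg}\le\frac{2\ln|\Pi|}\eta+3\eta\big(KG+W^{5/2}\sqrt K\big)+\sqrt{KG}+W^{3/2}+\eta DW^{3/2}\sqrt K+\sqrt K+W^2+1.$$
Use $D\le2W^4$, $\eta\sqrt{KG}\le\sqrt{\ln|\Pi|}$ and $1/\eta\le\sqrt{KG/\ln|\Pi|}+4DW$. The right side is $O(\sqrt{KG\ln|\Pi|}+W^6\ln|\Pi|)$, and $G\le5(SA+\Gamma)$. ∎

## C Lower Bounds

Each construction draws the game and the opponents' policy sequence at random in advance. A lower bound on the average regret gives a fixed hard instance.

### C.1 A Common Game

The assumptions imply $\iota\ge8$. Let $M=2^d$ be the largest power of two not exceeding $S/(12\iota^2)$, and set
$$L=2\iota,\qquad m=\lceil M/(24\iota^2)\rceil,\qquad H_0=d+L(d+1).$$
Then $M\ge S/(24\iota^2)\ge4\iota$ and $H_0\le3\iota^2\le H$.

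Label each agent's actions by bits, using both values. Let $\sigma(b)$ be the XOR of the opponents' bits. A state is a pair $(x,y)\in\{0,1\}^d\times\{0,1\}$, initially zero. To *shift in* a bit is to append it to the register $x$ and delete the first bit of $x$.

- The first $d$ steps shift in $\sigma(b)$.
- Then come $L$ rounds. In each round, $d$ steps shift in the ego agent's bit. One further step, the *checkpoint*, adds a bit $g$ to $y$ modulo $2$.
- Afterwards only $y$ is kept. The return is $1$ if $y=0$, and $0$ otherwise.

This uses at most $2MH_0+2(H+1)\le S$ states, and we pad with unreachable states. The constructions differ in the rule for $g$.

A *route* is a tuple of $L$ register values, one per checkpoint. For each *context* $t=1,\dots,m$, draw a label $x_{t,0}$ and a route $(x_{t,1},\dots,x_{t,L})$, all independent and uniform. In an episode of context $t$, the opponents shift in $x_{t,0}$ during the first $d$ steps. Episodes are assigned to contexts cyclically, so context $t$ has $K_t\le\lceil K/m\rceil$ episodes.

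**Lemma C.1.** There is a deterministic Markov policy $\pi^*$, depending on the labels and routes, that follows the route of each given context with probability at least $7/8$. On that event it can also play any prescribed actions at the checkpoints of that context.

*Proof.* In each layer from $d+1$ to $H_0$, the register on a context's route is a window of $d$ uniform bits. These windows are independent across contexts. A given context therefore shares a register value with another context in some such layer with probability at most $(m-1)H_0/M\le1/8$. Contexts with no collision use disjoint states in these layers, so one Markov policy serves them all. ∎

### C.2 Dynamics Sample Complexity

**The term $S\sqrt{AK}$.** Since $B\ge m$, choose distinct joint actions $b_1,\dots,b_m$. In context $t$, the opponents play $b_t$ after writing the label. Draw independent uniform ego actions $a_t$.

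At the first checkpoint, $g=0$ with probability $1/2+\epsilon$ if $(x,a,b)=(x_{t,1},a_t,b_t)$ for some $t$, and with probability $1/2$ otherwise. At later checkpoints $g=0$. Every policy has value at least $1/2$, so by Lemma C.1, $\pi^*$ has expected total return at least $K(1/2+7\epsilon/8)$.

Let $T_t$ count the episodes of context $t$ in which the algorithm plays $(x_{t,1},a_t)$ at the first checkpoint. Let $P_0$ be the law of the run when the bias of context $t$ is removed. Under $P_0$, all observations, including calls, are independent of $(x_{t,1},a_t)$. Hence $\mathbb E_0T_t=K_t/(MA)$.

For $\epsilon\le1/4$, the chain rule bounds the KL divergence from $P_0$ to the true law by $4\epsilon^2\mathbb E_0T_t$. Here both laws include the random instance parameters. Pinsker's inequality gives
$$\mathbb ET_t\le K_t\Big(\frac1{MA}+\epsilon\sqrt{\frac{2K_t}{MA}}\Big).$$
With $\epsilon=\frac14\min\{1,\sqrt{MA/\lceil K/m\rceil}\}$, this is at most $K_t/2$. Therefore
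$$\mathrm{Reg}\ge3\epsilon K/8\ge c_0\iota^{-3}\min\{K,S\sqrt{AK}\}.\tag{4}$$

**The term $SAB$.** Let $B'=\min\{B,K\}$, so that $\min\{K,SAB\}=\min\{K,SAB'\}$. If $B'<64S\ln A$, this quantity is at most $\min\{K,8S\sqrt{\iota AK}\}$, and (4) suffices.

Otherwise we use no contexts. In each episode the opponents draw one of $B'$ fixed joint actions uniformly and play it everywhere. Draw $(x_l,a_l)$ uniformly for $l=1,\dots,L$. The checkpoint bits form a fixed table $g(l,x,a,b)$, drawn uniformly subject to
$$\bigoplus_{l=1}^Lg(l,x_l,a_l,b)=0\quad\text{for every }b.\tag{5}$$
The policy that writes $x_l$ and plays $a_l$ in round $l$ always has return $1$. No episode has negative regret against it, so it suffices to consider the first $K_0=\min\{K,\lfloor MAB'/12\rfloor\}$ episodes.

Compare with a uniform table without condition (5). There, a fixed deterministic Markov policy has independent fair returns against the $B'$ joint actions. By Hoeffding's inequality, all such policies have average return at most $5/8$, except with probability $A^Se^{-B'/32}\le1/32$. Randomized Markov policies are mixtures of deterministic ones, and $\pi_k$ is independent of the current joint action. So the algorithm earns at most $(5/8+1/32)K_0$ in expectation.

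The two runs can be coupled to agree until, for some $b$, the last unread entry in (5) is read. By a Chernoff bound, some $b$ occurs at least $MA/2$ times with probability at most $B'2^{-MA/2}\le1/32$. Otherwise, for each $b$, at most half of the $MA$ entries at each checkpoint are read.

Under the uniform table the run is independent of $(x_l,a_l)_l$. The coupling thus fails with further probability at most $B'2^{-L}\le1/32$. Hence the algorithm earns at most $23K_0/32$ under (5), and
$$\mathrm{Reg}\ge K_0/4\ge c_0\iota^{-2}\min\{K,SAB\}.$$
Together with (4), this proves Theorem 3(a). ∎

### C.3 Opponent Sample Complexity

Let $g=\sigma(b)$, so the dynamics is known. A *site* is a pair $(l,x)$ of a checkpoint and a register value. Independently in each episode of context $t$, draw bits $\xi^j_{l,x}$ for all opponents and sites, with density
$$1+2\epsilon\chi_t,\qquad\chi_t=(-1)^{\sum_{l,j}\xi^j_{l,x_{t,l}}},$$
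relative to the uniform law. At both states of site $(l,x)$, opponent $j$ plays a fixed action with bit $\xi^j_{l,x}$. At the other steps after the label, the opponents play a default action.

Every policy has mean return
$$\tfrac12+\epsilon\Pr(\text{it follows the route of context }t).\tag{6}$$
To see this, write the return as $(1+(-1)^y)/2$. Under uniform bits, $(-1)^y$ has mean zero. The product $(-1)^y\chi_t$ equals $1$ if the route is followed. Otherwise it contains an unread bit and has conditional mean zero. Following the route does not depend on the bits of the last checkpoint, so its probability is the same under both laws.

By Lemma C.1, $\pi^*$ earns at least $K(1/2+7\epsilon/8)$ in expectation. If $K<m$, each context occurs at most once, and the algorithm follows its route with probability $M^{-L}$. Then $\epsilon=1/4$ gives linear regret. Assume from now on that $K\ge m$, so $K_t\le2K/m$.

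A site is *completed* in an episode once every opponent has been called there. An episode becomes *heavy* when the algorithm is about to complete more than $LM/8$ sites, and at that moment we reveal all its bits. Let $h_t$ count the heavy episodes of context $t$. Each costs more than $LM/8$ calls to every opponent, so under the assumption of (b),
$$\sum_th_t\le\frac{8Q_0}{LM}.\tag{7}$$

While an episode is not heavy, at most $L+LM/8\le LM/4$ sites have all their bits revealed, counting those on the real trajectory. By the AM–GM inequality, these sites contain at most $(M/4)^L$ routes.

Let $E_t$ be the event that, in some episode of context $t$, all $nL$ bits on its route are revealed while the episode is not heavy. Following the route implies $E_t$.

Let $P_0$ be the law in which the bits of context $t$ are uniform. Under $P_0$ the observations are independent of that context's route, so $P_0(E_t)\le K4^{-L}\le1/4$.

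Reveal bits one at a time, and stop just before the bit that would make $E_t$ occur. Given the routes, each revealed bit has the same conditional law under the true law and under $P_0$, with one exception: the last route bit in a heavy episode of context $t$. That bit contributes at most $4\epsilon^2$ to the divergence.

So the KL divergence from the true stopped law to the stopped law under $P_0$ is at most $4\epsilon^2\mathbb Eh_t$. The stopped run determines whether $E_t$ occurs, and Pinsker's inequality gives
$$\Pr(E_t)\le\tfrac14+\epsilon\sqrt{2\,\mathbb Eh_t}.$$
By Cauchy–Schwarz and (7),
$$\sum_tK_t\Pr(E_t)\le K\Big(\frac14+8\epsilon\sqrt{\frac{Q_0}{mLM}}\Big).$$
Take $\epsilon=\min\{\frac14,\frac1{32}\sqrt{mLM/Q_0}\}$. By (6), the algorithm earns at most $K(1/2+\epsilon/2)$, so $\mathrm{Reg}\ge3\epsilon K/8$. Since $\sqrt{mLM}\ge c_0S\iota^{-5/2}$, this proves Theorem 3(b).

Under the assumption of (c), each episode has at most $nS/(96\iota)\le nLM/8$ calls. No episode is heavy, so $\Pr(E_t)\le1/4$. Taking $\epsilon=1/4$ proves Theorem 3(c). ∎

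## D Useful Lemmas

**Lemma D.1 (exponential weights).** Let $\Phi(\Lambda)=-\eta^{-1}\ln\big(|\Pi|^{-1}\sum_\pi e^{-\eta\Lambda(\pi)}\big)$. Then $\Phi(0)=0$, the function $\Phi$ is $1$-Lipschitz in the sup norm, and $\Phi(\Lambda)\le\min_\pi\Lambda(\pi)+\eta^{-1}\ln|\Pi|$. If $p\propto e^{-\eta\Lambda}$ and $\eta\Delta\ge-1$ entrywise, then
$$\Phi(\Lambda+\Delta)-\Phi(\Lambda)\ge\langle p,\Delta\rangle-\eta\langle p,\Delta^2\rangle.$$

*Proof.* The first three claims follow from the definition. The increment equals $-\eta^{-1}\ln\langle p,e^{-\eta\Delta}\rangle$. Apply $e^{-x}\le1-x+x^2$ for $x\ge-1$, and then $\ln(1+x)\le x$. ∎

**Lemma D.2 (call budget).** Enforcing the budget $Q$ changes the regret of either algorithm by at most $\sqrt{2K\Gamma}$.

*Proof.* Calls are made only when $N\ge1$ in Algorithm 1, or $U_k\le\rho$ in Algorithm 2. These events are independent across episodes and have probability at most $1/(2\Gamma)$. Each costs at most $nS$ calls.

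Put $u=Q/(nS)=K/\Gamma$. The number of such episodes has mean and variance at most $u/2$. By Chebyshev's inequality, it exceeds $u$ with probability at most $\min\{1,2/u\}\le\sqrt{2/u}$. The runs with and without the budget agree outside this event.

On this event, let the run without the budget continue as a separate game. Each run has realized regret in $[-K,K]$, so the two regrets differ by at most $2K\min\{1,2/u\}$ in expectation. For $u\ge8$ this is at most $K\sqrt{2/u}=\sqrt{2K\Gamma}$. For $u<8$ we have $K<\sqrt{8K\Gamma}$, so Theorems 1 and 2 hold trivially; the lemma is asserted and used only for $u\ge8$. ∎
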